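\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the von Bahr-Esseen type inequality for extended negatively dependent random variables under sub-linear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inequalities of von Bahr-Esseen type control a sum through the $p$-th moments of its terms, where $1<p\leq2$. Under a sub-linear expectation, Wu and Wang (2023) obtained such a bound for the tail capacity of a sum of upper extended negatively dependent random variables with non-positive upper means. We derive their inequality, with a smaller constant, from an elementary comparison between a sum of real numbers and two products. Under the same assumptions, the argument bounds the $p$-th moment of the positive part of the sum, capped at an arbitrary level. An example shows that the cap cannot be removed without a further assumption.
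\end{abstract}

\section{Introduction}

Many limit theorems for random variables without finite variance rest on the following inequality of von Bahr and Esseen (1965). If $X_{1},\ldots,X_{n}$ are independent with mean zero and $1\leq p\leq2$, then
\begin{equation}
E\left|\sum_{i=1}^{n}X_{i}\right|^{p}\leq C_{p}\sum_{i=1}^{n}E|X_{i}|^{p}\label{I1}
\end{equation}
with a constant $C_p$ determined by $p$. Independence can be weakened considerably. Versions of \eqref{I1} are due to Chatterji (1969) for martingale differences, Shao (2000) for negative association, Asadian et al. (2006) for negative orthant dependence, Wang et al. (2014) for wide orthant dependence, and Chen et al. (2014) for pairwise independence.

When the underlying distribution is uncertain, the expectation is no longer additive, and we work in the framework of Peng (2010). Let $(\Omega,\mathcal{F})$ be a measurable space. Write $C_{l,Lip}(\R^{n})$ for the locally Lipschitz functions whose local Lipschitz constants grow at most polynomially, and $C_{b,Lip}(\R^{n})$ for the bounded Lipschitz functions. The random variables form a linear space $\mathcal{H}$ of real measurable functions on $\Omega$, which contains $\varphi(X_{1},\ldots,X_{n})$ whenever $X_{1},\ldots,X_{n}\in\mathcal{H}$ and $\varphi\in C_{l,Lip}(\R^{n})$.

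\medskip
\noindent\textbf{Definition 1.1.}~~{\it A map $\E:\mathcal{H}\rightarrow[-\infty,\infty]$ is a sub-linear expectation if, for $X,Y\in\mathcal{H}$,

\noindent(a) $X\leq Y$ implies $\E[X]\leq\E[Y]$;

\noindent(b) $\E[c]=c$ for every constant $c$;

\noindent(c) $\E[X+Y]\leq\E[X]+\E[Y]$ whenever the right-hand side is defined;

\noindent(d) $\E[\lambda X]=\lambda\E[X]$ for every $\lambda>0$.}

\medskip
The upper capacity of $A\in\mathcal{F}$ is $\V(A)=\inf\{\E[\xi]:I(A)\leq\xi,\ \xi\in\mathcal{H}\}$, where $I(A)$ denotes the indicator of $A$. It is monotone and sub-additive. The dependence structure considered here comes from Zhang (2022).

\medskip
\noindent\textbf{Definition 1.2.}~~{\it A sequence $\{X_{n},n\geq1\}$ in $(\Omega,\mathcal{H},\E)$ is upper extended negatively dependent (upper END) with dominating constant $K\geq1$ if
\[
\E\left[\prod_{i=1}^{n}f_{i}(X_{i})\right]\leq K\prod_{i=1}^{n}\E[f_{i}(X_{i})]
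\]
for all $n\geq1$ and all non-negative, non-decreasing $f_{1},\ldots,f_{n}\in C_{b,Lip}(\R)$. It is lower END if this holds with non-increasing functions instead, and END if it has both properties.}

\medskip
For upper END random variables with $\E[X_{i}]\leq0$, the main theorem of Wu and Wang (2023, Theorem 2.2) asserts that
\begin{equation}
\V\left(\sum_{i=1}^{n}X_{i}>x\right)\leq4^{p}(1+Ke)x^{-p}\sum_{i=1}^{n}\E[|X_{i}|^{p}],\qquad x>0,\quad 1<p\leq2.\label{I2}
\end{equation}
It also gives a two-sided bound, with twice the constant, for END random variables with $\E[X_i]=\E[-X_i]=0$. Zhang (2022) had treated $p=2$, with constant $1+Ke$, by the exponential method of Fuk and Nagaev (1971). The bound of Fuk-Nagaev type in Xu and Kong (2024, Lemma 2.3) covers the exponents $0<p\leq1$ and $p=2$. For $1<p<2$, the only earlier proof of \eqref{I2} known to us is that of Wu and Wang, which has two stages. They first treat bounded variables, using the monotonicity of $(\cosh t-1)/t^{p}$ on $(0,\infty)$ and a suitably tuned exponential bound. They then truncate and recenter general variables, and estimate separately the bounded part, the remainder and the shift of the means.

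Our proof starts from the fact that Definition 1.2 speaks only about products. We therefore bound the sum itself by products: for real numbers $t_1,\ldots,t_n$ and $1<p\leq2$,
\begin{equation}
\sum_{i=1}^{n}t_{i}\leq\prod_{i=1}^{n}e^{\min(t_{i},1)/p}+\prod_{i=1}^{n}\max(t_{i},1).\label{I3}
\end{equation}
Once the variables are scaled so that $\sum_{i=1}^{n}\E[|X_{i}|^{p}]\leq1$, the $p$-th power of each product has expectation at most $Ke$, provided that the factors of the second product are capped to make them bounded. This gives a moment inequality, from which \eqref{I2} follows by Markov's inequality.

Each of the two products has a classical origin. The first is the usual exponential moment of summands cut from above, as in Fuk and Nagaev (1971) and Zhang (2022). The second comes from the inequality $1+\sum a_{i}\leq\prod(1+a_{i})$ for $a_i\geq0$, which Lata{\l}a (1997) combined with a normalization of the same kind to bound moments of sums of independent non-negative variables. We have not found the combination \eqref{I3} in the literature on END random variables.

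In what follows, $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_{+}=a\vee0$. The letter $K$ always denotes the dominating constant, and
\[
S_{n}=\sum_{i=1}^{n}X_{i},\qquad M_{n}=\sum_{i=1}^{n}\E[|X_{i}|^{p}].
\]

\section{Main results}

We begin with the von Bahr-Esseen type inequality for general, possibly unbounded, random variables.

\medskip
\noindent\textbf{Theorem 2.1.}~~{\it Let $1<p\leq2$, and let $\{X_{n},n\geq1\}$ be upper END in $(\Omega,\mathcal{H},\E)$ with $\E[X_{n}]\leq0$ for all $n$. Then, for all $n\geq1$ and $x>0$,
\begin{equation}
x^{p}\,\V(S_{n}\geq x)\leq\E\big[((S_{n})_{+}\wedge x)^{p}\big]\leq2^{p}KeM_{n}.\label{M1}
\end{equation}
If the sequence is END and $\E[X_{n}]=\E[-X_{n}]=0$ for all $n$, then also
\begin{equation}
x^{p}\,\V(|S_{n}|\geq x)\leq\E\big[(|S_{n}|\wedge x)^{p}\big]\leq2^{p+1}KeM_{n}.\label{M2}
\end{equation}}

\noindent\textbf{Remark 2.1.}~~Since $2^{p}Ke<4^{p}(1+Ke)$, Theorem 2.1 contains both assertions of Theorem 2.2 of Wu and Wang (2023), under the same assumptions. It can therefore replace that theorem in their applications to the weak law of large numbers and to complete convergence. Its proof needs no preliminary theorem for bounded variables, no recentering and no hyperbolic function. It also avoids two steps of the Fuk-Nagaev method, namely the tuning of an exponent and the union bound over large summands.

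\medskip
The preliminary result of Wu and Wang (2023, Theorem 2.1) has the constant $Ke$ when $|X_{i}|\leq x$. Although we do not need it, the next statement recovers it, so that none of their constants is lost.

\medskip
\noindent\textbf{Theorem 2.2.}~~{\it Under the assumptions of \eqref{M1},
\begin{equation}
\V(S_{n}\geq x)\leq(1+Ke)x^{-p}M_{n},\label{M3}
\end{equation}
and $1+Ke$ may be replaced by $Ke$ if $|X_{i}|\leq x$ for $1\leq i\leq n$. Under the assumptions of \eqref{M2}, both statements hold for $\V(|S_{n}|\geq x)$ with the constants doubled.}

\medskip
\noindent\textbf{Remark 2.2.}~~The method behind Theorem 2.2 is not new. It is the Fuk-Nagaev argument, as used by Zhang (2022) for $p=2$. Wu and Wang set that argument aside because $(e^{t}-1-t)/|t|^{p}$ need not be monotone. We only observe that the upper bound \eqref{P1} below is enough. This route gives a better constant for the tail, whereas Theorem 2.1 also controls the moment.

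\medskip
Under a mild regularity condition, we may let $x\rightarrow\infty$ in \eqref{M2} and obtain the exact analogue of \eqref{I1}.

\medskip
\noindent\textbf{Corollary 2.1.}~~{\it In addition to the assumptions of \eqref{M2}, suppose that either

\noindent(i) $\E=\sup_{P\in\mathcal{P}}E_{P}$ for a family $\mathcal{P}$ of countably additive probability measures, or

\noindent(ii) $\lim_{c\rightarrow\infty}\E[(|X_{i}|^{p}-c)_{+}]=0$ for $1\leq i\leq n$.

\noindent Then $\E[|S_{n}|^{p}]\leq2^{p+1}KeM_{n}$.}

\medskip
\noindent\textbf{Remark 2.3.}~~Without some such condition, the cap $x$ in Theorem 2.1 cannot be removed. Let $\mathcal{H}$ consist of all real functions on $\Omega=\{0,1,2,\ldots\}$, and consider the sub-linear expectation
\[
\E[Y]=\limsup_{k\rightarrow\infty}\big\{(1-k^{-p})Y(0)+k^{-p}Y(k)\big\}.
\]
Put $X_{i}(\omega)=\omega$ for every $i$. Since $\E[Y]=Y(0)$ for bounded $Y$, this sequence is END with $K=1$. Moreover, $\E[X_{i}]=\E[-X_i]=0$ and $\E[|X_{i}|^{p}]=1$. Hence $M_{n}=n$, while $\E[(S_{n})_{+}^{p}]=\E[|S_{n}|^{p}]=n^{p}$.

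\section{Some lemmas}

The dependence and mean assumptions are used only through the first lemma, which is a standard computation.

\medskip
\noindent\textbf{Lemma 3.1.}~~Let $1<p\leq2$, and let $\{X_{n},n\geq1\}$ be upper END with $\E[X_{n}]\leq0$ for all $n$. Suppose that $h\in C_{b,Lip}(\R)$ is non-decreasing and that $0\leq h(t)\leq1+\alpha t+\beta|t|^{p}$ on $\R$, where $\alpha\geq0$, $\beta>0$ and $\beta M_{n}\leq1$. Then $\E[\prod_{i=1}^{n}h(X_{i})]\leq Ke$.

\medskip
\noindent\textbf{Proof.}~~By Definition 1.1 and $\E[X_{i}]\leq0$,
\[
0\leq\E[h(X_{i})]\leq1+\beta\E[|X_{i}|^{p}]\leq\exp\big(\beta\E[|X_{i}|^{p}]\big).
\]
Definition 1.2 now gives $\E[\prod_{i=1}^{n}h(X_{i})]\leq Ke^{\beta M_{n}}\leq Ke$. $\Box$

\medskip
The second lemma concerns real numbers only. For $1<p\leq2$ and $c>0$, put
\[
f(t)=e^{t\wedge1},\qquad g(t)=((t\wedge c)\vee1)^{p}.
\]
Both functions are positive, non-decreasing, bounded and Lipschitz.

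\medskip
\noindent\textbf{Lemma 3.2.}~~(i) For every $t\in\R$, we have $f(t)\leq1+t+|t|^{p}$ and $g(t)\leq1+|t|^{p}$.

\noindent(ii) For all $t_{1},\ldots,t_{n}\in\R$, with $s=t_1+\cdots+t_n$,
\[
(s_{+}\wedge c)^{p}\leq2^{p-1}\left(\prod_{i=1}^{n}f(t_{i})+\prod_{i=1}^{n}g(t_{i})\right).
\]

\noindent\textbf{Proof.}~~(i) The bound for $g$ is clear. For $f$, use $e^{t}\leq1+t+t^{2}$ and $t^2\leq|t|^p$ if $|t|\leq1$, use $f(t)=e<3$ if $t>1$, and use $f(t)<1$ and $t+|t|^{p}\geq0$ if $t<-1$.

(ii) If some $t_{j}>c$, then $\prod_{i}g(t_{i})\geq g(t_j)\geq c^{p}$ and we are done. Otherwise the two products equal $e^{u}$ and $w^{p}$, where
\[
u=\sum_{i=1}^{n}(t_{i}\wedge1),\qquad w=\prod_{i=1}^{n}(t_{i}\vee1)=\prod_{i=1}^{n}\big(1+(t_{i}-1)_{+}\big).
\]
We have $u\leq e^{u/p}$: this is trivial for $u<0$, and $e^{u/p}\geq eu/p\geq u$ for $u\geq0$. Expanding the product $w$, we get
\[
s=u+\sum_{i=1}^{n}(t_{i}-1)_{+}\leq e^{u/p}+w,
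\]
which is \eqref{I3}. By convexity, $s_{+}^{p}\leq2^{p-1}(e^{u}+w^{p})$. $\Box$

\section{The proofs of the main results}

We may assume that $M_{n}<\infty$. It is immediate from Definition 1.2 that dividing an upper END sequence by a positive number, or changing the sign of a lower END sequence, produces an upper END sequence with the same $K$.

\medskip
\noindent\textbf{Proof of Theorem 2.1.}~~Take any $b>M_{n}^{1/p}$, so that $\sum_{i=1}^{n}\E[|X_{i}/b|^{p}]\leq1$, and let $c=x/b$. By Lemma 3.2(i), Lemma 3.1 applies to the variables $X_i/b$ with $\beta=1$, both for $h=f$ and for $h=g$. Hence Lemma 3.2(ii) yields
\[
\E\big[((S_{n})_{+}\wedge x)^{p}\big]\leq2^{p-1}b^{p}\left(\E\left[\prod_{i=1}^{n}f(X_{i}/b)\right]+\E\left[\prod_{i=1}^{n}g(X_{i}/b)\right]\right)\leq2^{p}Ke\,b^{p}.
\]
Letting $b\downarrow M_{n}^{1/p}$ proves the second inequality in \eqref{M1}. The first holds because $x^{p}I(S_{n}\geq x)\leq((S_{n})_{+}\wedge x)^{p}$.

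For \eqref{M2}, apply \eqref{M1} to $\{X_{i}\}$ and to $\{-X_{i}\}$, and note that
\[
x^{p}I(|S_{n}|\geq x)\leq(|S_{n}|\wedge x)^{p}=((S_{n})_{+}\wedge x)^{p}+((-S_{n})_{+}\wedge x)^{p}.\qquad\Box
\]

This completes the proof of the main theorem of Wu and Wang. The remaining two proofs concern the supplementary statements.

\medskip
\noindent\textbf{Proof of Theorem 2.2.}~~By scaling, assume that $x=1$. Take $b>M_{n}$, and put $\lambda=\ln(1+1/b)$ and $h(t)=e^{\lambda(t\wedge1)}$. Then
\begin{equation}
h(t)\leq1+\lambda t+(e^{\lambda}-1)|t|^{p},\qquad t\in\R.\label{P1}
\end{equation}
For $|t|\leq1$ this follows from the exponential series, since $t^{k}\leq|t|^{p}$ for $k\geq2$. For $t>1$ it follows from $h(t)=e^{\lambda}$. For $t<-1$ it follows from $h(t)<1$ and $\lambda|t|\leq(e^{\lambda}-1)|t|^{p}$. Thus Lemma 3.1, with $\beta=e^\lambda-1=1/b$, gives $\E[\prod_{i=1}^{n}h(X_{i})]\leq Ke$.

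If $S_{n}\geq1$, then either some $X_{i}>1$, or $\prod_{i=1}^{n}h(X_{i})=e^{\lambda S_{n}}\geq1/b$. Therefore
\[
I(S_{n}\geq1)\leq\sum_{i=1}^{n}|X_{i}|^{p}+b\prod_{i=1}^{n}h(X_{i}),
\]
and the sum on the right may be dropped when all $|X_{i}|\leq1$. Taking expectations and letting $b\downarrow M_{n}$ proves both one-sided statements. The two-sided statements follow by applying these to $\{-X_{i}\}$ as well and using the sub-additivity of $\V$. $\Box$

\medskip
\noindent\textbf{Proof of Corollary 2.1.}~~In case (i), \eqref{M2} gives $E_{P}[(|S_{n}|\wedge x)^{p}]\leq2^{p+1}KeM_{n}$ for every $P\in\mathcal{P}$. Let $x\rightarrow\infty$ by monotone convergence, and then take the supremum over $P$. In case (ii), the inequality $|S_{n}|^{p}\leq n^{p-1}\sum_{i=1}^{n}|X_{i}|^{p}$ implies that
\[
|S_{n}|^{p}-(|S_{n}|\wedge x)^{p}=(|S_{n}|^{p}-x^{p})_{+}\leq n^{p-1}\sum_{i=1}^{n}\big(|X_{i}|^{p}-(x/n)^{p}\big)_{+}.
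\]
The expectation of the right-hand side tends to $0$ as $x\rightarrow\infty$, so the conclusion follows from \eqref{M2} and the sub-additivity of $\E$. $\Box$

\end{document}
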